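# When do disturbances make linear time logic control hard? A dichotomy for stable linear systems with polytopic inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without disturbances, controller design for a temporal logic specification is a search for one trajectory. With disturbances, it is usually treated as a game. This paper determines which asymptotically stable continuous-time systems $\dot x=Ax+Bu+Gv$ need the game, when specifications are LTL$_{-X}$ formulas over half-spaces and the sampling period is free. For compact convex input sets $U$ and $V$, the disturbance can be removed without changing any optimal robustness margin if and only if $-GV$ is a Minkowski summand of $BU$. Now fix a rational system in which these two sets are polytopes and are not translates of each other. Deciding controller existence up to a given margin is PSPACE-complete if one set is a summand of the other, and 2EXPTIME-complete in every other case.

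## I. Introduction

Formal design seeks a controller that makes a system meet a logical specification. For linear systems without disturbances, Tabuada and Pappas [2] and Kloetzer and Belta [3] solve such problems on finite abstractions. For systems with disturbances, Pola and Tabuada [4] introduce alternating abstractions, on which design becomes a two-player game. Zhang, Zhu and Yang [1] observe that these abstractions need not preserve LTL$_{-X}$ specifications. They restore soundness by a transformation $tr_\delta$ that tightens every literal by a margin $\delta$.

Passing from a path to a game is expensive. Finding a path that satisfies an LTL formula is PSPACE-complete [5], whereas solving an LTL game is 2EXPTIME-complete [6], [7]. These bounds, however, say nothing about a particular plant. A linear plant shows only the combined effect of its two inputs, and an LTL$_{-X}$ formula cannot measure time. This suggests the following question.

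*For which linear systems is the game inherent in the system, and for which is it an artifact of the abstraction?*

We answer it for asymptotically stable systems $\dot x=Ax+Bu+Gv$ with $u\in U$ and $v\in V$, allowing arbitrarily fast sampling. Put $P=BU$ and $Q=-GV$.

- For compact convex $P$ and $Q$, the system has the same optimal margins as a system without disturbance exactly when $Q$ is a summand of $P$. It has those of a system without control exactly when $P$ is a summand of $Q$ (Theorem 2).
- For each rational system whose sets $P,Q$ are polytopes and not translates, design up to a margin is PSPACE-complete in these two cases and **2EXPTIME-complete otherwise** (Theorem 3). In the lower bounds only the formula varies. The half-spaces, initial state and margin are fixed.

Thus the matrix $A$ does not affect the classification, and an arbitrarily small disturbance can cause the full jump in complexity. Since PSPACE $\ne$ 2EXPTIME, the jump is unconditional.

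Among earlier results, Liu [8] proves robust decidability of sampled-data temporal logic control. Roy, Tabuada and Majumdar [9] restrict the logic in response to the cost of LTL games. Complexity results are available for robust reachability [10], and for LTL verification [11] and safety games [12] on multi-mode systems. In those results the system is part of the input. To our knowledge, no classification of individual plants has been given.

Several of our tools are classical. The robustness of a trajectory is due to Fainekos and Pappas [13]. Absorbing one input into the other by a geometric difference is Pontryagin's idea [14]. Section IV gives temporal logic counterparts of two known principles: game values depend only on the Hamiltonian [15], and convex Hamiltonians yield max-plus linear evolutions [16]. The main new step is the lower bound for *every* polytopic system outside the summand cases. It draws on Isaacs' semipermeable surfaces [17] and on Blackwell's use of the minimax theorem to force a vector into a convex set [18].

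Sections II and III fix the setting. Section IV characterizes when an input can be eliminated. Section V transforms discrete specifications into continuous ones, and Section VI simulates discrete games. Section VII proves the dichotomy, and Section VIII concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^n$ and $p\cdot x$ for the standard scalar product. For nonempty compact convex sets, $P\pm Q=\{a\pm b:a\in P,\ b\in Q\}$ and $h_P(p)=\max_{a\in P}p\cdot a$. The set $Q$ is a *summand* of $P$ if $P=K+Q$ for some compact convex $K$.

Support functions are additive, are ordered as their sets are, and are exactly the finite convex positively homogeneous functions. Hence $h_P-h_Q$ is convex if and only if $Q$ is a summand of $P$.

When we select a point from a compact set that depends on a parameter with compact graph, we take the lexicographically least one. This selection is Borel.

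### B. Linear systems with disturbance inputs

Let $A$ be Hurwitz, and let $U,V$ be nonempty, compact and convex. With $P=BU$ and $Q=-GV$, the system becomes
$$\Sigma=(A,P,Q):\qquad \dot x=Ax+a-b,\qquad a\in P,\ b\in Q.$$
Inputs are measurable and the state space is $\mathbb R^n$. Every trajectory is bounded and Lipschitz. We put
$$H=h_P-h_Q.$$
We also fix a Lyapunov scalar product $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$, and $\lambda>0$ such that $\langle y,Ay\rangle\le-\lambda|y|^2$.

**Definition 1.** A *strategy* is a map $\mathcal S$ from disturbance signals to control signals such that $b=b'$ a.e. on $[0,t]$ implies $\mathcal Sb=\mathcal Sb'$ a.e. on $[0,t]$. A *counter-strategy* is defined with the inputs exchanged. A *$\tau$-controller*, as in [1], chooses its signal on $[k\tau,(k+1)\tau)$ from $x(0),x(\tau),\dots,x(k\tau)$.

Let $b^\tau(t)=b(t-\tau)$, with a fixed admissible value for $t<\tau$, and define $a^\tau$ likewise. There is a constant $\kappa$ such that
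$$\text{delaying one input by }\tau\le1\text{ changes the trajectory by at most }\kappa\tau\text{ at all times.}\tag{1}$$
Indeed, up to sign, the change is $(e^{A\tau}-I)\int_0^{t-\tau}e^{A(t-\tau-s)}b(s)\,ds$ plus integrals over intervals of length at most $\tau$.

### C. Linear temporal logic in discrete time

We use the following standard facts.

- LTL satisfiability is PSPACE-hard [5], and LTL realizability is 2EXPTIME-hard [7].
- A formula of length $m$ has a Büchi automaton with $O(m)$-bit states and a polynomial-time transition test [19]. It has a deterministic parity automaton with $2^{2^{O(m)}}$ states and $2^{O(m)}$ priorities, computable in doubly exponential time [20].
- Parity games with $N$ vertices and $d$ priorities are determined and solvable in time $N^{O(d)}$ [20].

A *strict formula* is built from literals and Boolean constants by $\wedge$, $\vee$, the operator $\varphi\,\mathbf U^>\psi=X(\varphi\,\mathbf U\,\psi)$, and its dual $\tilde{\mathbf U}^>$. In round $k=0,1,\dots$ of the *bit game* of $\psi$, the first player chooses a bit $i_k$, and then the second chooses a bit $j_k$. The first player wins if $(i_k,j_k)_{k\ge0}$ satisfies $\psi$.

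**Lemma 1.** For strict formulas, satisfiability with one proposition is PSPACE-hard, and deciding the winner of the bit game is 2EXPTIME-hard.

*Proof.* Encode a letter $(s_1,\dots,s_m)$ of the first player as the block $110s_10\cdots s_m0$. In a game, append zeros during which the second player supplies its letter. Blocks start exactly where $11$ starts. So a polynomial-size conjunct enforces the format, and the original formula can be relativized to block starts.

Next let $d$ be the temporal depth of the resulting formula $\psi$, in negation normal form. Both problems have the same answer for $X^d\psi$ as for $\psi$. Push $X^d$ inwards using
$$X^d(\varphi\,\mathbf U\,\chi)=(X^{d-1}\varphi)\,\mathbf U^>(X^{d-1}\chi)$$
and its dual, and replace $X\chi$ by $\mathrm{false}\,\mathbf U^>\chi$. The size grows at most quadratically. ∎

## III. Linear temporal logic LTL$_{-X}$ and margins

### A. Robustness of a trajectory

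LTL$_{-X}$ formulas are built from open half-spaces $(p\cdot x>c)$, $p\ne0$, by $\neg,\wedge,\vee,\mathbf U$. Negations can be pushed to the atoms using the dual operator $\tilde{\mathbf U}$.

In the semantics of [1, Definition 11], $\varphi\,\mathbf U\,\psi$ is true at $t$ if one of the following holds for some $t'\ge t$: $\varphi$ is true on $[t,t')$ and $\psi$ at $t'$; or $\varphi$ is true on $[t,t']$ and $\psi$ on some nonempty $(t',t'']$. The formula $tr_\delta(\varphi)$ requires each literal to be true on the closed $\delta$-ball about the current state.

**Definition 2** [13]. For bounded $x:[0,\infty)\to\mathbb R^n$, the *robustness* of an atom is $\rho((p\cdot x>c),x,t)=(p\cdot x(t)-c)/\|p\|_1$. The connectives $\neg,\wedge,\vee$ act as $-,\min,\max$, and
$$\rho(\varphi\,\mathbf U\,\psi,x,t)=\sup_{t'\ge t}\min\Big\{\rho(\psi,x,t'),\ \inf_{t\le t''<t'}\rho(\varphi,x,t'')\Big\}.$$

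By induction on formulas,
$$|\rho(\varphi,x,t)-\rho(\varphi,x',t)|\le\sup_s\|x(s)-x'(s)\|.\tag{2}$$
We write $\mathrm{Box}(y,r)$ for the conjunction of $2n$ atoms whose robustness is $r-\|x(t)-y\|$. We also put $\top=(x_1<1)\vee(x_1>-1)$, $\bot=\neg\top$ and $\Box\varphi=\neg(\top\,\mathbf U\,\neg\varphi)$. The robustness of $\top$ is always at least $1$.

**Lemma 2.** Let $x$ be a trajectory and $\delta\ge0$. If $\rho(\varphi,x,t)>\delta$, then $tr_\delta(\varphi)$ is true at $t$. If $\rho(\varphi,x,t)<\delta$, it is false at $t$.

*Proof.* Applying (2) to time shifts of $x$ shows that $\rho$ is continuous in $t$. Argue by induction on $\varphi$. Only the second alternative for $\mathbf U$ needs comment. There, $\rho(\psi,x,\cdot)\ge\delta$ on $(t',t'']$ gives $\rho(\psi,x,t')\ge\delta$ by continuity. The case of $\tilde{\mathbf U}$ is dual. ∎

### B. Margin of a system

**Definition 3.** The *margin* of $\varphi$ at $x_0$ is
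$$\operatorname{val}_\Sigma(x_0,\varphi)=\sup_{\mathcal S}\inf_b\rho(\varphi,x,0),$$
where $x$ starts at $x_0$ and has inputs $\mathcal Sb$ and $b$.

**Lemma 3.** (a) The margin is unchanged if $\mathcal S$ ranges only over $\tau$-controllers, $\tau>0$.

(b) If all outcomes of some counter-strategy have robustness at most $m$, then the margin is at most $m$.

*Proof.* (a) Every $\tau$-controller is a strategy. Conversely, let $\mathcal S$ be a strategy. After each period, the controller chooses a disturbance $\hat b$ on that period that is consistent with its two samples. It plays $\mathcal S(\hat b^\tau)$, which it knows one period ahead. The trajectories under $b$ and $\hat b$ agree at sampling times, so they differ by $O(\tau)$. By (1) and (2), the loss of robustness is $O(\tau)$.

(b) Let $\mathcal T$ be the counter-strategy and $\mathcal S$ any strategy. Solve $a=\mathcal Sb$, $b=\mathcal T(a^\tau)$ one period at a time. The resulting trajectory is within $\kappa\tau$ of an outcome of $\mathcal T$. Let $\tau\to0$. ∎

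Consequently some $\tau$-controller enforces $tr_\delta(\varphi)$ if the margin exceeds $\delta$, and none does if the margin is below $\delta$.

**Definition 4.** For a fixed system $\Sigma$, the problem $\mathrm{SYN}(\Sigma)$ takes a formula $\varphi$, a state $x_0$ and a number $\delta>0$, with all numbers rational and written in binary. Under the promise $|\operatorname{val}_\Sigma(x_0,\varphi)|\ge\delta$, it asks whether the margin is positive.

Hardness refers to polynomial-time many-one reductions that always keep the promise.

## IV. Eliminating one input

This section shows that $H$ determines all margins, and that its convexity decides whether an input can be removed. For fixed $x_0$, put $\mathcal H(p)=p\cdot Ax_0+H(p)$ and
$$\phi_p=\mathrm{Box}(x_0,r)\ \mathbf U\ \big(p\cdot(x-x_0)>r^2\big).$$

**Lemma 4.** Let $p,q\ne0$. For all small $r>0$, the following hold at $x_0$.

(a) If $\mathcal H(p)<0$, then $\operatorname{val}(\phi_p)<0$. If $\mathcal H(p)>0$, then $\operatorname{val}(\neg\phi_{-p})>0$.

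(b) If $\mathcal H(p+q)>0$, then $\operatorname{val}(\phi_p\vee\phi_q)>0$. If $\mathcal H(p+q)<0$, then $\operatorname{val}(\neg\phi_{-p}\wedge\neg\phi_{-q})<0$.

*Proof.* (a) Let $b$ be constant with $p\cdot b=h_Q(p)$. Then $p\cdot\dot x<0$ as long as $\|x-x_0\|\le2r$. Hence the robustness of $\phi_p$ is at most $-\min\{r,r^2/\|p\|_1\}$.

(b) Let $a$ be constant and maximize $(p+q)\cdot a$. Near $x_0$ we have $(p+q)\cdot\dot x\ge c>0$. So one of $p\cdot(x-x_0)$ and $q\cdot(x-x_0)$ reaches $2r^2$ within time $4r^2/c$. During that time the state moves by less than $r/2$.

These constant inputs work against all opposing signals. Exchanging the players gives the second assertions. ∎

**Theorem 1.** Let $\Sigma=(A,P,Q)$ and $\Sigma'=(A,P',Q')$. Then $\operatorname{val}_\Sigma\ge\operatorname{val}_{\Sigma'}$ for all states and formulas if and only if $H\ge H'$, that is, $P'+Q\subseteq P+Q'$.

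*Proof.* Assume the inclusion. For $(a',b)\in P'\times Q$, select $(a,b')\in P\times Q'$ with $a-b=a'-b'$. Given a strategy $\mathcal S'$ of $\Sigma'$ and a signal $b$, solve this selection together with $a'=\mathcal S'((b')^\tau)$, one period at a time. The map $b\mapsto a$ is a strategy of $\Sigma$. By (1), its outcomes are within $O(\tau)$ of outcomes of $\mathcal S'$. Let $\tau\to0$.

Conversely, suppose $H(p)<H'(p)$. Since $A$ is invertible, some $x_0$ satisfies $\mathcal H(p)<0<\mathcal H'(p)$. Lemma 4 with $q=p$ gives $\operatorname{val}_\Sigma(x_0,\phi_p)<0<\operatorname{val}_{\Sigma'}(x_0,\phi_p)$. ∎

**Theorem 2.** Let $A$ be Hurwitz and let $P,Q$ be nonempty, compact and convex. The following are equivalent.

1. $Q$ is a summand of $P$, say $P=K+Q$.
2. Some system without disturbance has the same margins as $\Sigma$ for all states and formulas.
3. $\operatorname{val}(x_0,\varphi\vee\psi)=\max\{\operatorname{val}(x_0,\varphi),\operatorname{val}(x_0,\psi)\}$ for all $x_0,\varphi,\psi$.

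In this case the margin is the supremum of $\rho$ over the solutions of $\dot x\in Ax+K$ from $x_0$.

Dually, the following are equivalent: $Q=P-K$ for some compact convex $K$; some system without control has the same margins; the margin of every conjunction is the minimum of the two margins. In that case the margin is the infimum of $\rho$ over the solutions of $\dot x\in Ax+K$ from $x_0$.

*Proof.* If (1) holds, then $(A,K,\{0\})$ has the same $H$. Theorem 1 gives (2) and the stated formula. Suprema commute with maxima, so (2) implies (3). Now suppose that $H$ is not convex.

**Case 1.** $n\ge2$. There are independent $p,q$ with $H(p+q)>H(p)+H(q)$. Choose $x_0$ with $\mathcal H(p),\mathcal H(q)<0<\mathcal H(p+q)$. By Lemma 4, the formulas $\phi_p,\phi_q$ violate (3).

**Case 2.** $n=1$. Then $H(1)+H(-1)<0$, so some $x_0$ has $\mathcal H(\pm1)<0$. By Lemma 4, both $\phi_1$ and $\neg\phi_1$ have negative margin. Their disjunction has nonnegative robustness, which violates (3).

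For the dual statement, use $(A,\{0\},-K)$, reverse the inequalities, and take $\neg\phi_{-p},\neg\phi_{-q}$ in Case 1. ∎

## V. Transforming discrete specifications

### A. Clocks

Fix $\delta\in(0,1]$. A formula *holds* at a time if its robustness is at least $\delta$, and *fails* if its robustness is at most $-\delta$. It may do neither. It holds or fails *on* an interval if it does so at every time of that interval.

**Definition 5.** A *clock* consists of formulas $M,\bar M,N,\bar N$ without temporal operators such that $M\vee\bar M$ and $N\vee\bar N$ hold at every state.

A *clocking* of a bounded continuous curve is a sequence of compact intervals $I_0,J_0,I_1,J_1,\dots$. The first starts at $0$, and each later one starts where its predecessor ends. The sequence either ends with some $I_m$ or covers $[0,\infty)$. It must satisfy two conditions:

- $N$ fails on every $I_k$, and $M$ fails on every $J_k$;
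- $\bar N$ fails somewhere in every $J_k$, and $\bar M$ fails somewhere in every $I_k$ with $k\ge1$.

The continuous counterpart of $\mathbf U^>$ is
$$\mathsf S(\varphi,\chi)=\bar N\ \mathbf U\ \Big(N\wedge\big((\bar M\vee\varphi)\ \mathbf U\ (M\wedge\chi)\big)\Big).$$

**Lemma 5.** Consider a clocking and $k<m$.

(a) If $\chi$ holds on $I_m$ and $\varphi$ holds on $I_l$ for $k<l<m$, then $\mathsf S(\varphi,\chi)$ holds on $I_k$.

(b) If $\varphi$ fails on $I_m$ and $\chi$ fails on $I_l$ for $k<l\le m$, then $\mathsf S(\varphi,\chi)$ fails on $I_k$. It also fails on $I_k$ if the clocking is infinite and $\chi$ fails on all $I_l$ with $l>k$.

*Proof.* Let $t\in I_k$.

(a) As witnesses for the two untils, take the first time of $J_k$ at which $N$ holds and the first time of $I_m$ at which $M$ holds. The formula $\bar N$ holds from $t$ until the first witness. Between the witnesses, $\bar M$ or $\varphi$ holds.

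(b) Otherwise there are witnesses $t_1\le t_2$ giving robustness above $-\delta$. Since $N$ fails on $I_k$ and $\bar N$ fails somewhere in $J_k$, we have $t_1\in J_k$. The formula $M\wedge\chi$ fails from $J_k$ through $I_m$, so $t_2$ lies beyond $I_m$. But $\bar M\vee\varphi$ fails somewhere in $I_m$, a contradiction. In the infinite case no $t_2$ is possible. ∎

Suppose that an LTL$_{-X}$ formula $L^*$ is fixed for each discrete literal $L$. Extend $*$ to strict formulas by sending the constants to $\top,\bot$, preserving $\wedge,\vee$, and setting
$$(\varphi\,\mathbf U^>\chi)^*=\mathsf S(\varphi^*,\chi^*),\qquad(\varphi\,\tilde{\mathbf U}^>\chi)^*=\neg\mathsf S(\neg\varphi^*,\neg\chi^*).$$
The size of $\psi^*$ is linear in that of $\psi$.

**Lemma 6.** Consider an infinite clocking and a word $\sigma$. If $L^*$ holds on $I_k$ whenever the literal $L$ is true at position $k$ of $\sigma$, then the same is so for all strict formulas. The statement remains valid with "holds, true" replaced by "fails, false".

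*Proof.* Use induction on formulas. A true $\mathbf U^>$ and a false $\tilde{\mathbf U}^>$ are covered by Lemma 5(a). A false $\mathbf U^>$ and a true $\tilde{\mathbf U}^>$ are covered by Lemma 5(b). ∎

### B. Systems with one effective player

**Proposition 1.** Let $A$ be rational, and let $P,Q$ be rational polytopes that are not translates. If one is a summand of the other, then $\mathrm{SYN}(\Sigma)$ is PSPACE-hard with fixed half-spaces, initial state and margin.

*Proof.* First let $P=K+Q$. By Theorem 2 we may use $\dot x\in Ax+K$. The rational polytope $K$ contains a rational segment $[z-e,z+e]$ with $e\ne0$. Put $x_0=-A^{-1}z$ and choose rational $q$ with $q\cdot e=1$. For small rational $r>0$, let
$$\xi=q\cdot(x-x_0)/r,\qquad\delta=r/\|q\|_1.$$
Then $(\xi>c)$ holds when $\xi\ge c+1$ and fails when $\xi\le c-1$.

Take the clock $N=(\xi>3)$, $\bar N=(\xi<5)$, $M=(\xi<-3)$, $\bar M=(\xi>-5)$. Define
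$$\begin{aligned}
\mathrm{Up}&=(\xi<1)\,\mathbf U\,\big((\xi>-1)\,\mathbf U\,(\xi>7)\big),\\
\mathrm{Reg}&=\mathrm{Up}\wedge\Box\big((\xi>-1)\vee\mathrm{Up}\big)\wedge\Box\big((\xi<1)\vee\mathrm{Down}\big),\\
\mathrm{Peak}_c&=\bar N\,\mathbf U\,\big(N\wedge(\bar M\,\mathbf U\,(\xi>c))\big),\qquad c\in\{9,11\},
\end{aligned}$$
where $\mathrm{Down}$ is $\mathrm{Up}$ with $-\xi$ in place of $\xi$. For an infinite clocking, let $m_k=\max_{J_k}\xi$. As in Lemma 5, $\mathrm{Peak}_c$ holds on $I_k$ if $m_k\ge c+1$, and fails on $I_k$ if $m_k\le c-1$.

Translate the single proposition by $\mathrm{Peak}_{11}$ and its negation by $\neg\mathrm{Peak}_9$. Map a strict formula $\psi$ to $\mathrm{Reg}\wedge\psi^*$.

**Case 1.** A word $\sigma$ satisfies $\psi$. Let $g$ have slopes $\pm1$ and run successively through the waves $0\to m_k\to-m_k\to0$, where $m_k=12$ if $\sigma_k=1$ and $m_k=8$ otherwise. The curve $x_0+rg(t/r)e$ is clocked by $I_0=\{0\}$ and its half-waves. On it, $\mathrm{Reg}$ holds at $0$ by inspection, and $\psi^*$ holds at $0$ by Lemma 6.

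The primitive $\Gamma(t)=\int_0^trg(s/r)\,ds$ is $O(r^2)$. The trajectory with input $z+g'(t/r)e$ differs from that curve by
$$\Gamma(t)Ae+\int_0^t\Gamma(s)\,e^{A(t-s)}A^2e\,ds=O(r^2),$$
uniformly in $t$ and $\sigma$. For small $r$, the margin is therefore at least $\delta/2$.

**Case 2.** $\psi$ is unsatisfiable. Consider a trajectory on which $\mathrm{Reg}$ does not fail at $0$. The witnesses for $\mathrm{Up}$ give an interval with $\xi\le2$, followed by one with $\xi\ge-2$ that ends with $\xi>6$. At that time $\mathrm{Down}$ does not fail. Continuing alternately produces a clocking, which covers $[0,\infty)$ because $\xi$ is Lipschitz.

Let $\sigma_k=1$ exactly when $m_k\ge10$. The translation of each literal that is false at position $k$ fails on $I_k$. By Lemma 6, $\psi^*$ fails at $0$. Hence the margin is at most $-\delta$.

If instead $Q=P-K$, negate the formula and use the dual part of Theorem 2. This suffices, since PSPACE is closed under complement. ∎

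## VI. Simulating discrete games in $\Sigma$

In this section $P,Q$ are polytopes, and neither is a summand of the other. Thus $H$ is piecewise linear and neither convex nor concave. In particular $n\ge2$.

The state will circle near a small triangle. The controller signals a bit by the timing of one turn, and the disturbance by the timing of the next. A formula cannot see which player causes a departure from this plan. We therefore give each player a protocol such that only the intended curves are compatible with both protocols, even after reparametrizing time.

### A. Three velocities

**Lemma 7.** There are $p_1,p_2,p_3\in\mathbb R^n$, affinely independent $w_1,w_2,w_3\in P-Q$, and a convex combination $z=\sum\mu_iw_i$ with all $\mu_i>0$, such that:

(a) $H(p)=p\cdot w_i$ near $p_i$, and $p_i\cdot(w_i-z)=0$;

(b) $H$ is convex on a neighborhood of $[p_1,p_2]$ and concave on a neighborhood of $[p_2,p_3]$.

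*Proof.* **Claim 1.** $H$ is neither convex nor concave on some two-dimensional subspace $\Pi$.

There is a plane on which $H$ is not convex, and one on which it is not concave. Suppose neither plane proves the claim. Then $H$ is concave and nonlinear on the first, so $H(p)+H(-p)<0$ for some $p$. Likewise $H(q)+H(-q)>0$ for some $q$. The span of $p$ and $q$ proves the claim.

The function $H$ is linear, with gradient in $P-Q$, on each cell of a finite arrangement of hyperplanes through $0$. The property in Claim 1 is open. So we may assume that no hyperplane contains $\Pi$, and that each nonzero point of $\Pi$ lies on at most one hyperplane.

Call a point of the unit circle of $\Pi$ a *kink* if the gradient changes there. In an $\mathbb R^n$-neighborhood of a kink, $H$ is the maximum or the minimum of two linear forms. Call the kink convex or concave accordingly.

**Claim 2.** Two consecutive kinks of opposite types bound an arc shorter than $\pi$.

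Both types occur, since a continuous function that is locally convex on $\Pi\setminus\{0\}$ is convex on $\Pi$. Thus at least two arcs join consecutive kinks of opposite types. If neither were shorter than $\pi$, then $H$ would be linear on two complementary half-planes. It would then be convex or concave on $\Pi$. This proves the claim.

Let $q$ be the convex end and $q'$ the concave end of such an arc. Let $w_1,w_2,w_3$ be the gradients before $q$, on the arc, and after $q'$. With $e=w_1-w_2$ and $e'=w_3-w_2$, the types of the kinks give
$$q\cdot e=q'\cdot e'=0,\qquad q'\cdot e<0<q\cdot e'.$$
So $e$ and $e'$ are independent.

Put $p(t)=(1-t)q+tq'$ and fix a small $t_0>0$. Near $p([-t_0,1))$ we have $H(p)=\max\{p\cdot w_1,p\cdot w_2\}$. Near $p((0,1+t_0])$ we have $H(p)=\min\{p\cdot w_2,p\cdot w_3\}$.

Let $z=w_2+\mu(e+e')$ with $\mu>0$ small. At $t=-t_0,\,0,\,1,\,1+t_0$, the function $H(p(t))-p(t)\cdot z$ takes the values
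$$-t_0\,q'\cdot e+O(\mu),\qquad-\mu\,q\cdot e',\qquad-\mu\,q'\cdot e,\qquad-t_0\,q\cdot e'+O(\mu).$$
Their signs are $+,-,+,-$. Three intermediate zeros give $p_1,p_2,p_3$. ∎

We pass to the coordinate $y=x+A^{-1}z$ and replace $P$ by $P-z$. Thus $z=0$ from now on, and every $w_i$ is nonzero. For compact convex $O$, define
$$\begin{aligned}C(O)&=\{c\in P-Q:\ p\cdot c\ge H(p)\text{ for all }p\in O\},\\ D(O)&=\{d\in P-Q:\ p\cdot d\le H(p)\text{ for all }p\in O\}.\end{aligned}$$
The controller's *modes* $C_1,C_{23}$ are $C(O)$ for small compact convex neighborhoods of $p_1$ and $[p_2,p_3]$. The disturbance's modes $D_{12},D_3$ are $D(O)$ for such neighborhoods of $[p_1,p_2]$ and $p_3$. We call $(C_1,D_{12})$, $(C_{23},D_{12})$ and $(C_{23},D_3)$ the first, second and third *pair*.

**Lemma 8.** (a) For each of its modes, a player can answer every opposing input value so that $a-b$ lies in that mode.

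(b) There is a ball $Z$ about $0$ with the following property. Let $(C,D)$ be the $i$-th pair, $y\in Z$, $c\in C$ and $d\in D$. If
$$\alpha(Ay+c)=\beta(Ay+d),\qquad\alpha,\beta\ge0,\quad\alpha+\beta>0,$$
then $\alpha=\beta$ and $c=d=w_i$.

*Proof.* (a) For a controller's mode, $H$ is concave on $O$. For $b\in Q$, the minimax theorem gives
$$\max_{a\in P}\min_{p\in O}\big[p\cdot(a-b)-H(p)\big]=\min_{p\in O}\big[h_Q(p)-p\cdot b\big]\ge0.$$
The argument for the disturbance is symmetric.

(b) For all $p$ in a fixed open neighborhood of $p_i$, we have $p\cdot c\ge p\cdot w_i\ge p\cdot d$. By openness, equality on the left at any such $p$ forces $c=w_i$, and equality on the right forces $d=w_i$.

For small $y$, the vector $f=Ay+w_i$ is nonzero. Since $p_i\cdot w_i=0$, the vector $p=p_i-\frac{p_i\cdot f}{f\cdot f}f$ lies in that neighborhood. It satisfies $p\cdot f=0$, so
$$p\cdot(Ay+c)\ge0\ge p\cdot(Ay+d).$$
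Hence $\alpha\,p\cdot(Ay+c)=\beta\,p\cdot(Ay+d)=0$. If $\alpha>0$, then $c=w_i$ and $\beta(Ay+d)=\alpha f\ne0$. It follows that $\beta>0$, $d=w_i$ and $\alpha=\beta$. The case $\beta>0$ is symmetric. ∎

We shrink $Z$ so that also
$$\langle Ay+w_1,Ay'+w_1\rangle>0\qquad\text{for all }y,y'\in Z.\tag{3}$$

### B. Protocols

We choose small positive constants $r,\zeta,\varepsilon,h$ in this order. They depend only on $\Sigma$.

*1) The reference orbit.* Put $\theta=\mu_1r/8$ and
$$\theta_1=4\theta,\qquad\theta_2=\theta_1+\mu_2r,\qquad\theta_3=r-4\theta.$$
Let $\omega$ be the $r$-periodic signal equal to $w_1,w_2,w_3$ on $[-\theta_1,\theta_1)$, $[\theta_1,\theta_2)$, $[\theta_2,\theta_3)$, respectively. Let $\gamma$ be the periodic solution of $\dot y=Ay+\omega$, and put $o=\gamma(0)$.

Since $\omega$ has mean zero, so does $\gamma$. The speed of $\gamma$ is bounded independently of $r$. Hence $\gamma=O(r)$, and
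$$\gamma(t)=o+\int_0^t\omega+O(r^2)\qquad(|t|\le r).$$
The integral traces a nondegenerate triangle of size proportional to $r$. By (3), $\gamma$ is injective on $[-\theta_1,\theta_1]$. So for small $r$, each of the points $\gamma(\pm\theta)$ is visited only once per period.

We also take $r$ so small that any solution of $\dot y\in Ay+P-Q$ stays in $Z$ for time $2r$ before and after being in $\{|y-o|\le r\}$.

*2) The clock.* Choose $\zeta$ so that, in the maximum norm, $\gamma(-\theta)$ is at least $5\zeta$ from $\gamma([-\theta/4,r-2\theta])$, and $\gamma(\theta)$ is at least $5\zeta$ from $\gamma([-2\theta,0])$. Put
$$M=\mathrm{Box}(\gamma(-\theta),3\zeta),\qquad\bar M=\neg\mathrm{Box}(\gamma(-\theta),2\zeta),$$
and define $N,\bar N$ in the same way about $\gamma(\theta)$. These formulas form a clock whenever $\delta\le\zeta/2$.

*3) Rounds.* Let $\Phi_t$ be the flow of $\dot y=Ay+w_1$, and let $E$ be the hyperplane $\langle Ao+w_1,y-o\rangle=0$. The implicit function theorem gives a smooth function $s$ near $o$ with $s(o)=0$ and
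$$\pi(y):=\Phi_{s(y)}(y)\in E.$$
The derivative of $\pi$ at $o$ is the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $E-o$. Hence on $Y=\{|y-o|\le\varepsilon\}$,
$$|\pi(y)-o|\le(1+O(\varepsilon))\varepsilon.\tag{4}$$
We require that $\varepsilon\le r$, that $|s|\le\theta/4$ on $Y$, and that $|y|\le2\varepsilon$ imply $\|y\|\le\zeta$.

A *round* that starts at time $t_0$ in a state $y\in Y$ has *phase* $u=t-t_0-s(y)$, and it ends at phase $r$. The correction $s(y)$ will let the two players agree on the phase. If $c(u)$ is the state at phase $u$, the *deviation* of the round is
$$\Delta=\max\Big\{|c(r)-o|,\ \tfrac12\max_{-s(y)\le u\le r}|c(u)-\gamma(u)|\Big\}.$$
The round is *clean* if $\Delta\le\varepsilon$. A clean round ends in $Y$.

*4) Nominal curves.* For bits $i,j$, let $\nu_y^{ij}$ be the solution that passes through $y$ at phase $-s(y)$ with net input
$$w_2\text{ on }[\theta_1+ih,\theta_2+jh),\qquad w_3\text{ on }[\theta_2+jh,\theta_3),\qquad w_1\text{ at all other phases.}$$
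During the round, $\nu_y^{00}(u)-\gamma(u)=e^{Au}(\pi(y)-o)$. By (4) and $|e^{Ar}|\le e^{-\lambda r}<1$, we can fix $\varepsilon$ so that $\nu_y^{00}$ has $\Delta<\varepsilon$ for every $y\in Y$. By compactness, we can then fix $h<r\min\{\mu_2,\mu_3\}$ so that
$$\text{every }\nu_y^{ij}\text{ with }y\in Y\text{ has }\Delta<\varepsilon.\tag{5}$$
The matrix $\int_0^he^{At}dt=A^{-1}(e^{Ah}-I)$ is invertible. Therefore
$$\nu_y^{00}(\theta_2)\ne\nu_y^{10}(\theta_2),\qquad\nu_y^{i0}(r)\ne\nu_y^{i1}(r).\tag{6}$$
Note that $\nu_y^{ij}(\theta_2)$ does not depend on $j$.

**Definition 6.** In a round starting at $y$, the *protocols* are as follows.

- The controller chooses $i$. It uses $C_{23}$ on $[\theta_1+ih,\theta_3)$ and $C_1$ at all other phases. At phase $r$ it *reads* a bit $j$ for which $\nu_y^{ij}(r)$ is nearest to the state.
- The disturbance *reads*, at phase $\theta_2$, a bit $i$ for which $\nu_y^{i0}(\theta_2)$ is nearest to the state, and then chooses $j$. It uses $D_3$ on $[\theta_2+jh,\theta_3)$ and $D_{12}$ at all other phases.

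Ties may be resolved either way. The pair $(i,j)$ is that player's *record*.

A player following its protocol starts round $0$ at time $t_0=0$ in the state $o$. If round $k$ is clean, round $k+1$ starts at its end, at time $t_{k+1}$. After an unclean round, the player stays in $C_1$ or $D_{12}$, respectively.

By Lemma 8(a), a protocol together with a rule for choosing bits defines a strategy or a counter-strategy. Nothing is assumed about the opponent.

For a player following its protocol, put $I_0=\{0\}$. For each clean round $k$, put
$$J_k=[t_k,t_{k+1}-2\theta],\qquad I_{k+1}=[t_{k+1}-2\theta,t_{k+1}].$$
Clean rounds stay within $\zeta$ of $\gamma$ at equal phases. By the choice of $\zeta$, these intervals form a clocking whenever $\delta\le\zeta/2$. It ends with $I_m$ if round $m$ is unclean, and is infinite otherwise.

### C. Curves compatible with both protocols

**Definition 7.** Let $T=r+3\theta$. A *window* of a player consists of an absolutely continuous curve $c:[0,T]\to\mathbb R^n$, a time $\ell\in[0,2\theta]$ with $c(\ell)\in Y$, and a record $(i,j)$. With phase $u=t-\ell-s(c(\ell))$, the vector $\dot c-Ac$ must lie a.e. in the mode prescribed by Definition 6, and the opponent's bit must be a permitted reading. The deviation of the window is that of the round starting at $\ell$.

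Windows lie in $Z$. The windows of either player form a compact set under uniform convergence. This follows from the Arzelà–Ascoli theorem, convexity of the modes, and continuity of the switching times. The deviation is continuous on this set.

Suppose a player follows its protocol and $t\in I_k$. Then the trajectory on $[t,t+T]$ is a window of that player, with $\ell=t_k-t$ and with the record and deviation of round $k$. Indeed, it contains round $k$ and extends beyond it by at most $2\theta$ before and $13\theta/4$ after. During these extensions the player is in $C_1$ or $D_{12}$, as Definition 7 requires.

Call curves $c,d$ on $[0,T]$ *$\eta$-close* if there are continuous nondecreasing maps $\alpha,\beta:[0,1]\to[0,T]$ with
$$\alpha(0)=\beta(0)=0,\qquad\max\{\alpha(1),\beta(1)\}=T,\qquad\|c\circ\alpha-d\circ\beta\|\le\eta\text{ on }[0,1].$$

**Lemma 9.** There is $\eta>0$ with the following property. If a controller window and a disturbance window are $\eta$-close, then their records agree and both have $\Delta<\varepsilon$.

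*Proof.* We can reparametrize so that $\alpha+\beta$ is linear. Then $\alpha$ and $\beta$ are $2T$-Lipschitz, and $\alpha'+\beta'\ge T$ a.e. The conclusion is an open condition on pairs of windows. By compactness, it suffices to prove it when $c\circ\alpha=d\circ\beta$. Let the windows be $(c,\ell,i,j)$ and $(d,\ell',i',j')$.

**Claim.** Suppose $\alpha$ and $\beta$ reach $t'$ together, and the two modes form the $k$-th pair on $(t',t'')$. Then $\alpha=\beta$ until both reach $t''$, and $c=d$ solves $\dot y=Ay+w_k$ on $[t',t'']$.

Let $(C,D)$ be this pair and put $y=c\circ\alpha=d\circ\beta$. For $t'\le t_1\le t_2\le t''$, convexity gives
$$c(t_2)-c(t_1)-\int_{t_1}^{t_2}Ac\ \in\ (t_2-t_1)C,$$
and likewise for $d$ and $D$. Taking difference quotients yields
$$y'\in\alpha'(Ay+C)\cap\beta'(Ay+D)$$
a.e., as long as $\alpha,\beta\le t''$. Lemma 8(b) proves the claim.

On $[0,2\theta]$ both windows have phase below $\theta_1$, so their modes form the first pair. Hence $c(t)=d(t)=\Phi_t(c(0))$ on this interval. Both $\ell+s(c(\ell))$ and $\ell'+s(d(\ell'))$ are times in $[-\theta,3\theta]$ at which this flow line meets $E$. By (3), they are equal. So the two windows have the same phase and the same nominal curves.

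Their modes now form the first, second, third and again the first pair, with switches at phases $\theta_1+ih$, $\theta_2+j'h$ and $\theta_3$. Applying the claim successively shows that both curves equal $\nu^{ij'}_{c(\ell)}$. By (6), the readings are $i'=i$ and $j=j'$. By (5), both deviations are below $\varepsilon$. ∎

Fix $\delta=\min\{1,\zeta/2,\eta/5\}$. The next lemma expresses records, and departures caused by the disturbance, by fixed formulas.

**Lemma 10.** There are LTL$_{-X}$ formulas $R_{ij}$ and $F$, depending only on $\Sigma$, with the following properties. Let a player follow its protocol, with record $(i,j)$ in round $k$.

(a) If the player is the controller, then $R_{ij}$ holds on $I_k$. If the round is unclean, $F$ also holds on $I_k$.

(b) If the player is the disturbance, then $F$ and all $R_{i'j'}$ with $(i',j')\ne(i,j)$ fail on $I_k$. If the round is unclean, $R_{ij}$ also fails on $I_k$.

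*Proof.* For a continuous curve $c$ on $[0,T]$, choose $0=u_0<\dots<u_m=T$ so that $c$ stays within $\delta$ of $c(u_l)$ on $[u_l,u_{l+1}]$. With $B_l=\mathrm{Box}(c(u_l),3\delta)$, define
$$\Theta^m=B_m,\qquad\Theta^l=B_l\wedge(B_l\,\mathbf U\,\Theta^{l+1}),\qquad\Theta_c=\Theta^0.$$
If a trajectory $y$ satisfies $\|y(t+\cdot)-c\|\le\delta$ on $[0,T]$, then $\Theta_c$ holds at $t$.

Conversely, suppose $\Theta_c$ does not fail at $t$. Then there are times $t=t'_0\le\dots\le t'_m$ such that $y$ is within $4\delta$ of $c(u_l)$ on $[t'_l,t'_{l+1}]$. Alternately advance $y$ over $[t'_l,t'_{l+1}]$ and $c$ over $[u_l,u_{l+1}]$, and stop when either has advanced by $T$. This shows that $c$ and $y(t+\cdot)$ are $5\delta$-close.

Among the curves of controller windows with record $(i,j)$, choose a finite $\delta$-net for the uniform norm. Let $R_{ij}$ be the disjunction of the corresponding formulas $\Theta_c$. Define $F$ in the same way from the controller windows with $\Delta\ge\varepsilon$. An empty disjunction is $\bot$. The first property of $\Theta_c$ gives (a). The second property and Lemma 9 give (b). ∎

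### D. The reduction

**Proposition 2.** Let $A$ be Hurwitz, and let $P,Q$ be polytopes, neither a summand of the other. Then $\mathrm{SYN}(\Sigma)$ is 2EXPTIME-hard with fixed half-spaces, initial state and margin.

*Proof.* Put $R=\bigvee_{i,j}R_{ij}$. For a literal $L$ of the bit game, let $L^*$ be the disjunction of those $R_{ij}$ for which $(i,j)$ satisfies $L$. Map a strict formula $\psi$ to
$$\varphi_\psi=F\ \vee\ \big(R\wedge\mathsf S(R,F)\big)\ \vee\ \big(R\wedge\neg\mathsf S(\top,\neg R)\wedge\psi^*\big).$$
This formula has linear size. We bound its margin at $o$.

**Case 1.** The first player wins the bit game. Let the controller follow its protocol, choosing bits by applying a winning strategy to its readings.

Suppose all rounds are clean. Then $R$ holds on every $I_k$, so $\mathsf S(\top,\neg R)$ fails at $0$ by Lemma 5(b). The records satisfy $\psi$, so $\psi^*$ holds at $0$ by Lemmas 6 and 10(a). Thus the third disjunct holds.

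Suppose round $m$ is unclean. Then $R$ holds on $I_0,\dots,I_m$ and $F$ holds on $I_m$. The first disjunct holds if $m=0$. Otherwise the second holds, by Lemma 5(a).

Hence the margin is at least $\delta$.

**Case 2.** The second player wins. Let the disturbance follow its protocol with a winning strategy. By Lemma 10(b), $F$ fails on every $I_k$ of its clocking.

Suppose all rounds are clean. Then the first two disjuncts fail, using Lemma 5(b). The records violate $\psi$, so $\psi^*$ fails at $0$ by Lemmas 6 and 10(b).

Suppose round $m$ is unclean. Then $R$ fails on $I_m$. If $m=0$, all three disjuncts fail. Otherwise Lemma 5 shows that $\mathsf S(R,F)$ fails and $\mathsf S(\top,\neg R)$ holds at $0$. Again all three disjuncts fail.

By Lemma 3(b), the margin is at most $-\delta$.

Finally, return to the original coordinates. All the formulas $\varphi_\psi$ use one finite set of half-spaces, each of which bounds a single coordinate. Round their thresholds and the initial state to nearby rationals. By (2) and stability, this changes all margins by less than $\delta/2$. Any rational number in $(0,\delta/2]$ then serves as the promised margin, and Lemma 1 completes the proof. ∎

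## VII. Complexity of controller design

It remains to give upper bounds. We use an Euler abstraction with mesh $\tau^2$, as in [8].

**Proposition 3.** Let $A$ be rational and Hurwitz, and let $P,Q$ be rational polytopes. Then $\mathrm{SYN}(\Sigma)$ is in 2EXPTIME. If one of $P,Q$ is a summand of the other, it is in PSPACE.

*Proof.* Let $\tau$ be a small negative power of $2$, and put $\Lambda=1+\|x_0\|$. Let $P_\tau,Q_\tau$ consist of the convex combinations of vertices with coefficients in $\tau\mathbb Z$. They are $O(\tau)$-dense in $P,Q$. Write $[\cdot]$ for rounding to $\tau^2\mathbb Z^n$.

Consider the game in which the controller chooses $a_k\in P_\tau$, the disturbance then chooses $b_k\in Q_\tau$, and
$$\xi_0=[x_0],\qquad\xi_{k+1}=[\xi_k+\tau(A\xi_k+a_k-b_k)].$$
Let $\xi$ be the step function equal to $\xi_k$ on $[k\tau,(k+1)\tau)$. The controller wins if $\rho(\varphi,\xi,0)>0$.

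Suppose the averages of signals $a,b$ over the $k$-th period are within $O(\tau)$ of $a_k,b_k$. Then their trajectory satisfies the recursion with error $O(\Lambda\tau^2)$ per step. For small $\tau$ we have $|I+\tau A|\le1-\lambda\tau/2$. Hence $\|x-\xi\|\le c\Lambda\tau$ at all times, where $c$ depends only on $\Sigma$. Take the largest sufficiently small $\tau$ with $(c\Lambda+\kappa)\tau<\delta$.

The reachable grid points have polynomially many bits. As they are finite in number, the winning condition is the discrete LTL formula obtained from the negation normal form of $\varphi$ by reading each literal as "its robustness is positive". By Section II-C, the game is determined and can be solved in doubly exponential time.

If the controller wins, it can play $a_k$ and obtain $b_k$ by rounding the average of $b$. So the margin exceeds $-\delta$. If the disturbance wins, it can obtain $a_k$ in the same way and play $b_k$ one period late. By (1) and Lemma 3(b), the margin is then below $\delta$. Under the promise, the winner determines the answer.

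In the summand cases, first replace $\Sigma$ by $(A,K,\{0\})$ or $(A,\{0\},-K)$, using Theorem 2. The set $K$ is a rational polytope. Only one player now has choices. So we must decide whether some path, or every path, of the grid satisfies an LTL formula. Guessing an accepting lasso in the product with a Büchi automaton takes polynomial space, and Savitch's theorem applies. ∎

Propositions 1–3 together prove the main result.

**Theorem 3.** Let $A$ be a rational Hurwitz matrix. Let $P=BU$ and $Q=-GV$ be rational polytopes that are not translates of each other.

1. If one of $P,Q$ is a summand of the other, then $\mathrm{SYN}(\Sigma)$ is PSPACE-complete.
2. Otherwise $\mathrm{SYN}(\Sigma)$ is 2EXPTIME-complete.

Both lower bounds hold for a finite set of half-spaces, an initial state and a margin that depend only on $\Sigma$.

If $P$ and $Q$ are translates, then $K$ is a point, and by Theorem 2 the margin is the robustness of a single trajectory.

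**Remark 1.** In [1], states lie in an invariant polytope $X$ with nonempty interior. The lower bounds persist there. Our initial states are an equilibrium and a rational point arbitrarily near a periodic orbit. By stability, $X$ contains all equilibria and periodic orbits.

**Example 1.** Let $A=-I$ and $P=[-1,1]^2$, and let $0<\epsilon<1$ be rational. For $Q=[-\epsilon,\epsilon]^2$, the problem is PSPACE-complete. Now shrink $Q$ to its diagonal. Then
$$H(p)=|p_1|+|p_2|-\epsilon|p_1+p_2|$$
is neither convex nor concave, so the problem is 2EXPTIME-complete. This happens although the system is fully actuated and the controller can cancel the disturbance.

For general compact convex input sets, the hard case is typical.

**Corollary 1.** Let $n\ge2$ and let $A$ be Hurwitz. The pairs $(P,Q)$ of nonempty compact convex sets for which $\mathrm{SYN}(A,P,Q)$ is 2EXPTIME-hard contain an open dense set in the Hausdorff metric.

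*Proof.* Approximate a given pair by polytopes. Add short segments $[0,e]$ to $P$ and $[0,e']$ to $Q$, in generic directions. This adds $\max\{0,p\cdot e\}-\max\{0,p\cdot e'\}$ to $H$, which makes $H$ neither convex nor concave. So the pairs covered by Proposition 2 are dense.

If $P$ and $Q$ move by at most $\epsilon$, composing strategies with nearest-point maps shows that all margins move by $O(\epsilon)$, uniformly in the formula. The reduction of Proposition 2 has a fixed positive margin. It therefore remains valid, with half that margin, on a neighborhood of each such pair. ∎

## VIII. Conclusion and future work

The method of [1] designs controllers for linear systems with disturbances by solving a game for a tightened specification. We have shown when a game is needed. For a stable rational system with polytopic inputs, there are two possibilities. Either one input set is a summand of the other, and one player can be removed without changing any margin. Or the system simulates every LTL game, with fixed half-spaces and a fixed margin. In the second case, no change of abstraction can bring a design method that is complete up to a margin into exponential time.

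Three questions remain open here. First, for non-polytopic sets we have proved hardness on an open dense set of pairs, but not for every pair outside the summand cases. Second, our sampling period is free, and a prescribed period may change the classification. Third, the half-spaces in Proposition 2 come from a compactness argument. It would be useful to know how few are needed.
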